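\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\dtau{\,\mathrm{d}\tau}

\title{\LARGE \bf An Elementary Proof of the Universal Approximation Property\\
of Hamiltonian Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the universal approximation
theorem of Zakwan, d'Angelo and Ferrari-Trecate for Hamiltonian Deep Neural
Networks (HDNNs). The original proof combines the density theorem for shallow
networks with a lemma that perturbs weight matrices to full rank. We invoke
neither. One calculus identity shows, by induction on the degree, that sums of
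neurons approximate every monomial, and one explicit formula turns each neuron
into a Hamiltonian layer. The only approximation result we quote is that of
Weierstrass. The theorem is obtained at full strength, for every dimension,
compact domain, and Lipschitz non-polynomial activation function.
\end{abstract}

\section{INTRODUCTION}
A basic question about a Neural Network (NN) architecture is whether it has the
Universal Approximation Property (UAP), that is, whether it can come uniformly
close to every continuous function on a compact set. For shallow NNs,
Cybenko~\cite{cybenko} and Hornik \emph{et al.}~\cite{hornik} settled the case
of sigmoidal activations, and Leshno \emph{et al.}~\cite{leshno} that of
non-polynomial ones. The proof in~\cite{leshno} reduces the problem to one
variable, treats smooth activations by repeated differentiation in the weight,
and reaches the remaining ones by mollification. It must then show that some
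mollification is still non-polynomial. Expositions can be found
in~\cite{pinkus,petersen}. More elementary arguments exist under further
assumptions. For instance, \cite{park} treats analytic activations,
while~\cite{monico} treats bounded increasing ones using three hidden layers.

Deep NNs can also be built by discretizing differential
equations~\cite{haber,chen}. Hamiltonian Deep Neural Networks (HDNNs) are
obtained in this way, and were introduced in~\cite{galimberti} to prevent
vanishing gradients. The related architectures of~\cite{jin,tapley} are
universal within classes of symplectic maps.

For arbitrary continuous targets, the UAP of HDNNs is due to Zakwan, d'Angelo
and Ferrari-Trecate~\cite[Theorem~1]{zakwan}, whose proof is the only one we
know of. Their idea, which we keep, is to store the input in one half of the
state and accumulate a shallow NN in the other. They obtain the shallow NN from
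the density theorem of~\cite{leshno,pinkus} and group its neurons into square
matrices. A separate lemma perturbs these matrices to full rank, so that they
can be inverted to find the weights.

\subsection{Contributions}
We simplify both halves of this argument. First, we prove the required density
statement from a single identity between two integrals. The identity shows that
whatever can be approximated with a finite difference of the activation can,
after multiplication by a coordinate, be approximated with the activation
itself. Induction then yields all monomials, with no reduction to one variable,
mollifier, or derivative of the activation. Second, we place one neuron in each
layer and write the weights in closed form, which removes the rank lemma and
the matrix inversions.

Several ingredients have precedents. Varying a weight to produce a coordinate
factor, and taking Riemann sums in the bias, go back to~\cite{leshno}.
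Replacing an activation by a finite difference is a common device, used for
example in~\cite{nuland}. The identity is essentially the one with which
Shapiro~\cite{shapiro} solved Cauchy's functional equation. Hamiltonian layers
with a single non-zero row of weights appear in~\cite[Section~3.1]{tapley},
with the canonical structure matrix. To our knowledge, the induction over
activations based on Lemma~\ref{lem:mult} is new.

{\it Organization:} Section~\ref{sec:prelim} recalls the model and the problem.
Section~\ref{sec:main} states and discusses the theorem,
Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl}
concludes. The whole proof of the theorem is in Appendices~A and~B.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $0_n$ for the origin of $\R^n$,
$(p,q)$ for the column vector stacking $p$ and $q$, and $e_i$ for the $i$-th
standard basis vector of the appropriate size. For compact $\Omega\subset\R^n$,
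the space $\C(\Omega;\R^m)$ of continuous maps carries the supremum norm. The
coordinates of $\xi\in\Omega$ are $\xi_1,\dots,\xi_n$. A function
$\sigma:\R\to\R$ acts on vectors entrywise, and its finite differences are
$\Delta_s\sigma(t):=\sigma(t+s)-\sigma(t)$. Integrals are oriented, so
$\int_0^s=-\int_s^0$.

\section{Preliminaries and problem formulation}\label{sec:prelim}
\subsection{Hamiltonian Deep Neural Networks}
We call $\sigma:\R\to\R$ \emph{admissible} if it is Lipschitz continuous and
not a polynomial. This is the standing assumption of~\cite{zakwan}. Let
$\tilde\sigma$ be an antiderivative of $\sigma$ and consider, on $\R^{2n}$, the
system $\dot x=J\nabla H(x)$ with
\begin{equation*}
H(x)=\sum_{k=1}^{2n}\tilde\sigma\big((Wx+b)_k\big)+\eta^\top x ,
\end{equation*}
where $J=-J^\top$ and all weights are piecewise constant on a time interval
$[0,T]$. With $x=(p,q)$ and step size $h=T/N>0$, the semi-implicit Euler method
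gives the HDNN
\begin{equation}\label{eq:hdnn}
\begin{aligned}
\begin{bmatrix}p_{j+1}\\ q_{j+1}\end{bmatrix}
&=\begin{bmatrix}p_j\\ q_j\end{bmatrix}\\
&+hJ_j\left(W_j^\top\sigma\left(W_j
\begin{bmatrix}p_{j+1}\\ q_j\end{bmatrix}+b_j\right)+\eta_j\right)
\end{aligned}
\end{equation}
for $j=0,\dots,N-1$. The weights $\theta_j=\{J_j,W_j,b_j,\eta_j\}$ of layer $j$
consist of matrices $J_j,W_j\in\R^{2n\times2n}$, with $J_j$ skew-symmetric, and
vectors $b_j,\eta_j\in\R^{2n}$.

\subsection{Universal Approximation Property}
\begin{definition}[UAP]
A parametrized family of continuous maps $\Omega\to\R^n$ has the UAP on the
compact set $\Omega\subset\R^n$ if it is dense in $\C(\Omega;\R^n)$.
\end{definition}

We use the following classical fact, see~\cite[Theorem~7.32]{rudin}.

\begin{proposition}[Weierstrass]\label{prop:weier}
For every compact $\Omega\subset\R^n$, the real polynomials in
$\xi_1,\dots,\xi_n$ are dense in $\C(\Omega;\R)$.
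\end{proposition}

\subsection{Problem formulation}
{\it Problem 1: Without quoting any approximation theorem for NNs, show that
the maps $\xi\mapsto q_N$ generated by~\eqref{eq:hdnn} from
$(p_0,q_0)=(\xi,0_n)$ have the UAP.}

\section{Main Results}\label{sec:main}
The next statement is~\cite[Theorem~1]{zakwan}. Its proof in the Appendix
solves Problem~1.

\begin{theorem}\label{th:main}
Let $\sigma$ be admissible and $\Omega\subset\R^n$ compact. For every
$f\in\C(\Omega;\R^n)$ and $\varepsilon>0$, there are a depth $N$ and weights
$\theta_0,\dots,\theta_{N-1}$ such that~\eqref{eq:hdnn} has a unique solution
from $(p_0,q_0)=(\xi,0_n)$, and the \emph{restricted} flow
$\varphi:\xi\mapsto q_N$ satisfies
\begin{equation*}
\sup_{\xi\in\Omega}\|f(\xi)-\varphi(\xi)\|<\varepsilon .
\end{equation*}
\end{theorem}

\begin{remark}[Key ingredient]
For all $s,t,u\in\R$,
\begin{equation}\label{eq:key}
\int_0^s\Delta_u\sigma(t+\tau)\dtau=\int_0^u\Delta_s\sigma(t+\tau)\dtau ,
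\end{equation}
because both sides are equal to
\begin{equation*}
\tilde\sigma(t+s+u)-\tilde\sigma(t+s)-\tilde\sigma(t+u)+\tilde\sigma(t).
\end{equation*}
When $t$ and $u$ are affine in the input, the left side is a superposition of
neurons. When $u$ is small, the right side is, to first order, the product
$u\,\Delta_s\sigma(t)$. Thus~\eqref{eq:key} expresses multiplication through
sums of neurons.
\end{remark}

\begin{remark}[Structure of the weights]
Our weights, given in~\eqref{eq:weights}, have $J_j$ block anti-diagonal and
$W_j$ block diagonal, as in~\cite{zakwan}. The layers are therefore explicit.
We take $\eta_j=0$, and any step size $h>0$ will do. The construction spends
one layer per neuron, whereas that of~\cite{zakwan} fits $n$ neurons in a
layer. This does not affect Theorem~\ref{th:main}, which leaves the depth free.
\end{remark}

\subsection{Auxiliary properties of the construction}
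The two observations below are not needed for Theorem~\ref{th:main}. The first
shows that the method does not depend on the Lipschitz assumption.

\begin{proposition}\label{prop:cont}
Theorem~\ref{th:main} holds for every continuous non-polynomial $\sigma$.
\end{proposition}

\begin{remark}[Non-vanishing gradients]
With the weights~\eqref{eq:weights}, the map from any intermediate state to the
final one has the form $(p,q)\mapsto(p,q+G(p))$. Wherever its Jacobian exists,
it has the eigenvalue $1$, and hence spectral norm at least $1$ at every depth.
The guarantee of~\cite{galimberti} for arbitrary weights assumes that $J_j$
does not depend on $j$. Both our proof and that of~\cite{zakwan} let $J_j$
vary.
\end{remark}

\section{Example}\label{sec:example}
Let $\sigma(t)=\max\{t,0\}$, $\Omega=[0,1]^2$, and $f(\xi)=(\xi_1\xi_2,0)$. On
$\Omega$ we have $\Delta_1\sigma(\xi_2-1)=\xi_2$. For an integer $M\ge1$, take
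$s=1$, $t=\xi_2-1$, and $u=\xi_1/M$ in~\eqref{eq:key}. The left Riemann sum
with $M$ nodes of the first integral, multiplied by $M$, is
\begin{equation*}
g_M(\xi)=\sum_{k=1}^{M}\Big[\sigma\Big(\xi_2+\frac{\xi_1-k}{M}\Big)
-\sigma\Big(\xi_2-\frac kM\Big)\Big].
\end{equation*}
Put $m=\lfloor M\xi_2\rfloor$. The $k$-th term equals $\xi_1/M$ for $k\le m$,
lies in $[0,\xi_1/M]$ for $k=m+1$, and vanishes for larger $k$. So $g_M(\xi)$
and $\xi_1\xi_2$ both lie between $m\xi_1/M$ and $(m+1)\xi_1/M$. Applied to
$(g_M,0)$, formula~\eqref{eq:weights} gives an HDNN with $N=2M$ layers and
uniform error at most $2/N$.

\section{Conclusion and Future Work}\label{sec:concl}
The UAP of HDNNs follows from the identity~\eqref{eq:key}, the Weierstrass
theorem, and an explicit choice of one-neuron layers. A natural next question,
which we do not address, is whether a similarly short argument applies when all
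layers share the same matrix $J$.

\appendix

\subsection{A preliminary lemma}
Fix a compact set $\Omega\subset\R^n$. For an activation $\sigma$, let
$V_\sigma$ be the closed linear span in $\C(\Omega;\R)$ of the \emph{neurons}
\begin{equation*}
\xi\mapsto\sigma(w^\top\xi+\beta),\qquad w\in\R^n,\ \beta\in\R .
\end{equation*}

\begin{lemma}\label{lem:mult}
For every admissible $\sigma$ there is an admissible $\rho$ such that
$\xi_iV_\rho\subseteq V_\sigma$ for $i=1,\dots,n$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $\sigma$. Each $\Delta_s\sigma$ is
$2L$-Lipschitz and bounded by $L|s|$, so it is either admissible or constant.
If all of them were constant, \eqref{eq:key} with $s=1$ would read
$\sigma(u)-\sigma(0)=u\,(\sigma(1)-\sigma(0))$, and $\sigma$ would be a
polynomial. Hence $\rho:=\Delta_s\sigma$ is admissible for some $s$.

Now put $t=w^\top\xi+\beta$ and $u=\delta\xi_i$ in~\eqref{eq:key}, and divide
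by $\delta>0$:
\begin{multline}\label{eq:mult}
\int_0^s\frac{\sigma\big((w+\delta e_i)^\top\xi+\beta+\tau\big)
-\sigma\big(w^\top\xi+\beta+\tau\big)}{\delta}\dtau\\
=\frac1\delta\int_0^{\delta\xi_i}\rho(w^\top\xi+\beta+\tau)\dtau .
\end{multline}
The left side belongs to $V_\sigma$: its Riemann sums are linear combinations
of neurons, and they converge uniformly in $\xi$ because the integrand is
$(2L/\delta)$-Lipschitz in $\tau$. The right side differs from
$\xi_i\,\rho(w^\top\xi+\beta)$ by at most $L\delta\xi_i^2$. Letting
$\delta\to0$ gives $\xi_i\,\rho(w^\top\xi+\beta)\in V_\sigma$. The claim
follows, since multiplication by $\xi_i$ is linear and continuous on
$\C(\Omega;\R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\emph{Step 1: sums of neurons are dense.} We show by induction on $k$ that, for
\emph{every} admissible $\sigma$, the space $V_\sigma$ contains all monomials
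of degree $k$. For $k=0$, take $w=0_n$ and any $\beta$ with
$\sigma(\beta)\ne0$. A monomial of degree $k+1$ is $\xi_i\mu$ with $\mu$ of
degree $k$. With $\rho$ as in Lemma~\ref{lem:mult}, the induction hypothesis
gives $\mu\in V_\rho$, so $\xi_i\mu\in V_\sigma$.

By Proposition~\ref{prop:weier}, $V_\sigma=\C(\Omega;\R)$. Approximating each
component of $f$ and collecting the terms, we obtain
\begin{equation*}
g(\xi)=\sum_{j=0}^{N-1}a_j\,\sigma(w_j^\top\xi+\beta_j),\qquad a_j\in\R^n,
\end{equation*}
with $\sup_\Omega\|f-g\|<\varepsilon$. This strict inequality survives small
changes of the $w_j$, so we may take them all non-zero.

\emph{Step 2: each neuron is a layer.} With $N$, and thus $h$, now fixed, let
$v_j=(w_j,0_n)$ and $z_j=(0_n,a_j)$, and set
\begin{equation}\label{eq:weights}
\begin{aligned}
J_j&=\frac{z_jv_j^\top-v_jz_j^\top}{h\|v_j\|^2},\qquad & W_j&=e_1v_j^\top,\\
b_j&=\beta_je_1, & \eta_j&=0_{2n}.
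\end{aligned}
\end{equation}
The matrix $J_j$ is skew-symmetric, and $hJ_jv_j=z_j$ because $z_j^\top v_j=0$.
Also, $W_j^\top\sigma(W_jx+b_j)=v_j\,\sigma(v_j^\top x+\beta_j)$ for all
$x\in\R^{2n}$. Therefore~\eqref{eq:hdnn} reads
\begin{equation*}
p_{j+1}=p_j,\qquad q_{j+1}=q_j+a_j\,\sigma(w_j^\top p_{j+1}+\beta_j).
\end{equation*}
Its unique solution from $(\xi,0_n)$ has $p_j=\xi$ for all $j$ and
$q_N=g(\xi)$. Thus $\varphi=g$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:cont}}
Let ``admissible'' now mean continuous and non-polynomial. Appendix~B is
unchanged, and the two limits taken in~\eqref{eq:mult} remain uniform, by
uniform continuity on compact sets. It remains to find a non-polynomial
$\Delta_s\sigma$.

Suppose that all $\Delta_s\sigma$ are polynomials, and let $d\ge0$ bound the
degree of $\Delta_1\sigma$. The operator $\Delta_1$ lowers the degree of a
non-constant polynomial by exactly one, and
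$\Delta_1\Delta_s\sigma=\Delta_s\Delta_1\sigma$. So every $\Delta_s\sigma$ has
degree at most $d+1$. For $s=1$ and $t=0$, \eqref{eq:key} rearranges to
\begin{equation*}
\sigma(u)=\int_0^u\Delta_1\sigma(\tau)\dtau
+\int_0^1\big[\sigma(\tau)-\Delta_\tau\sigma(u)\big]\dtau .
\end{equation*}
The first integral is a polynomial in $u$. So is the second, as the pointwise
limit of Riemann sums of degree at most $d+1$. This contradicts the assumption
on $\sigma$. \hfill$\blacksquare$

\end{document}
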